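# A sampling and penalty method for stochastic mathematical programs with equilibrium constraints: convergence under error bounds and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Xu and Fukushima (Math Meth Oper Res 67:423–441, 2008) approximate a stochastic mathematical program with equilibrium constraints by sampling and by penalizing a smoothed Fischer–Burmeister residual. They obtain C-stationary limits for affine equilibrium maps under the MPEC-LICQ. We study feasible accumulation points of the same method without these two restrictions. Let $\rho$, $\epsilon$ and $\eta$ denote the penalty parameter, the smoothing parameter and the sampling error. If finitely many auxiliary constraint systems have local error bounds, the constraint violation is $O(1/\rho+\eta+\epsilon)$, and the limit is C-stationary provided $\rho(\eta+\epsilon)^{3/2}\to0$. If all constraints are affine, no constraint qualification is needed and $\rho(\eta^2+\eta\epsilon+\epsilon^3)\to0$ suffices. Examples show that both couplings are sharp. For affine constraints and a quadratic objective, we find the exact worst-case order of the distance to the C-stationary set. With $k$ Monte Carlo samples and square-integrable coefficients, the best order that can be guaranteed almost surely is $(\log\log k/k)^{1/3}$. A different smoothing function raises the exponent to $1/2$.

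**Keywords** Stochastic mathematical program with equilibrium constraints · Monte Carlo/quasi-Monte Carlo methods · Penalization · Error bound · Rate of convergence

**Mathematics Subject Classification** 90C30 · 90C33 · 90C15

## 1 Introduction

This paper concerns the stochastic mathematical program with equilibrium constraints

$$
\begin{aligned}
\min\ &\mathbb E[f(x,y,\omega)]\\
\text{s.t. }&g(x,y)\le0,\quad h(x,y)=0,\\
&0\le y\perp\mathbb E[F(x,y,\omega)]\ge0,
\end{aligned}\tag{1.1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\omega\in\Omega$ is random. The model is due to Birbil et al. (2006). Lin et al. (2008) replace the expectations by sample averages and penalize the square of a smoothed complementarity residual. Their Theorem 4.2 states that stationary points of the resulting programs accumulate almost surely at C-stationary points of (1.1). It assumes that $F$ is affine in $(x,y)$, that the parameters are suitably coupled to the sampling error, that the penalized objective values are bounded above, and that the MPEC linear independence constraint qualification (MPEC-LICQ) holds at the limit.

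Other sampling schemes for (1.1) use regularization (Meng and Xu 2006), partial exact penalization (Liu et al. 2011) or log-exponential smoothing (Zhang et al. 2012). To our knowledge, the available results on their stationary points rest on qualifications of linear independence or Mangasarian–Fromovitz type. Such conditions survive small changes of the data, but they can fail even for affine constraints.

Weaker conditions are known when the data are exact. They include constant positive linear dependence (Hoheisel et al. 2013, Guo and Deng 2022) and sequential regularity (Andreani et al. 2019, Jia et al. 2023). Some of the methods in these papers reach M-stationary points, and Birgin and Martínez (2026) obtain B-stationary limits under the MPEC-LICQ. These results do not cover sampled constraints, where an error in the Jacobian is multiplied by multiplier estimates that may diverge. Classical rates for regularization and penalization, such as those of Ralph and Wright (2004), also concern exact data, and they use second-order sufficient conditions.

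We keep the method of Lin et al. (2008), but allow nonlinear $F$ and inexact stationary points. Our main result, Theorem 4.2, shows that a feasible accumulation point is C-stationary in each of the following cases.

| Condition at the limit | Coupling of the parameters |
|---|---|
| Piecewise error bound | $\rho_k(\eta_k+\epsilon_k)^{3/2}\to0$ |
| Constant dependence (automatic for affine constraints) | $\rho_k(\eta_k^2+\eta_k\epsilon_k+\epsilon_k^3)\to0$ |
| No abnormal multiplier (implied by the MPEC-LICQ) | None |

The first two lines are the contribution, and their couplings are sharp. The third follows from a standard argument. The second line contains the theorem of Lin et al., and the first applies to some problems in which sequential regularity fails. Feasibility of the limit replaces their bound on the objective values. It is automatic for a $P_0$ lower level when $g$ and $h$ depend only on $x$. For affine constraints and a quadratic objective, we also obtain a sharp rate with no constraint qualification, strict complementarity or second-order condition.

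We use the following notation. We write $z=(x,y)$, and $\nabla c$ is the transposed Jacobian of a map $c$. Norms are Euclidean or spectral, and $K^\circ$ is the polar of a cone $K$. The letter $C$ denotes positive constants that may change from line to line.

## 2 Preliminaries

Put

$$f(z):=\mathbb E[f(z,\omega)],\qquad H(z):=\mathbb E[F(z,\omega)],\qquad u_i(z)=(u_{i1}(z),u_{i2}(z)):=(y_i,H_i(z)).$$

We assume throughout that $f$ is $C^1$ and that $g,h,H$ are $C^2$. Let $\mathcal X:=\{z:g(z)\le0,\ h(z)=0\}$, let $\mathcal F$ be the feasible set of (1.1), and let $z^*\in\mathcal F$. An index $i$ is *biactive* if $u_i(z^*)=0$.

**Definition 2.1** (Scheel and Scholtes 2000) The point $z^*$ is *C-stationary* if there are $\alpha$, $\beta$ and $\mu_1,\dots,\mu_m\in\mathbb R^2$ such that

$$\nabla f(z^*)+\nabla g(z^*)\alpha+\nabla h(z^*)\beta+\sum_i\nabla u_i(z^*)\mu_i=0,\tag{2.1}$$

$$\alpha\ge0,\quad\alpha^Tg(z^*)=0,\quad\mu_{ij}u_{ij}(z^*)=0,\quad\mu_{i1}\mu_{i2}\ge0\quad\text{for all }i,j.\tag{2.2}$$

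We denote the set of C-stationary points by $\mathcal C$. A nonzero $(\alpha,\beta,\mu)$ is an *abnormal multiplier* if it satisfies (2.1)–(2.2) with the term $\nabla f(z^*)$ deleted.

A system $c(z)\in K$ with solution set $S\ni z^*$ has an *error bound* at $z^*$ if, for some $\kappa$,

$$\operatorname{dist}(z,S)\le\kappa\operatorname{dist}(c(z),K)\quad\text{for all }z\text{ near }z^*.$$

**Definition 2.2** A *piece* at $z^*$ is a system

$$g(z)\le0,\qquad h(z)=0,\qquad u_i(z)\in K_i\quad(i=1,\dots,m),\tag{2.3}$$

where $K_i=\mathbb R\times\{0\}$ if $y_i^*>0$, $K_i=\{0\}\times\mathbb R$ if $H_i(z^*)>0$, and

$$K_i\in\{\mathbb R^2_+,\ \mathbb R^2_-,\ \mathbb R_-\times\mathbb R,\ \mathbb R\times\mathbb R_-\}\quad\text{if }i\text{ is biactive}.$$

The *piecewise error bound* (PEB) holds at $z^*$ if every piece, and also the system defining $\mathcal X$, has an error bound at $z^*$.

For every piece, $\mu_i\in K_i^\circ$ implies the conditions on $\mu_i$ in (2.2).

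**Definition 2.3** The *constant dependence* condition (CD) holds at $z^*$ if, for every abnormal multiplier, the gradients with nonzero coefficients are linearly dependent at all points near $z^*$.

CD holds when there is no abnormal multiplier, in particular under the MPEC-LICQ. It also holds under the MPEC-CPLD of Hoheisel et al. (2013), and whenever $g,h,H$ are affine.

**Lemma 2.1** *CD implies PEB.*

*Proof* A system of equations and inequalities satisfies the constant positive linear dependence condition (CPLD) if every positively linearly dependent family of active gradients stays linearly dependent nearby. For $C^2$ systems, CPLD implies an error bound (Andreani et al. 2012). A positive linear dependence in a piece, or in the system defining $\mathcal X$, is an abnormal multiplier. Hence CD gives CPLD for all these systems. □

A vector $v$ is a *regular normal* to $S$ at $z\in S$ if $v^T(z'-z)\le o(\|z'-z\|)$ for $z'\in S$. The next lemma is standard; compare Henrion et al. (2002).

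**Lemma 2.2** *Let $c$ be $C^2$, let $K$ be a closed convex cone, and suppose that $c(z)\in K$ has an error bound at $z^*$ with constant $\kappa$. There are a ball $B$ centered at $z^*$ and a constant $C$ such that, for every regular normal $v$ to $S$ at $z\in S\cap B$,*

*(i) $v=\nabla c(z)\lambda$ for some $\lambda\in K^\circ$ with $\lambda^Tc(z)=0$ and $\|\lambda\|\le\kappa\|v\|$;*

*(ii) $v^T(z'-z)\le C\|v\|\,\|z'-z\|^2$ for all $z'\in S\cap B$.*

*Proof* Take a closed ball $B$ in the interior of the region where the error bound holds. For $e>0$, the point $z$ locally minimizes $\psi(z'):=-v^Tz'+e\|z'-z\|$ on $S$. By exact penalization (Clarke 1983, Proposition 2.4.3) and the error bound, it is an unconstrained local minimizer of $\psi+\kappa(\|v\|+e)\operatorname{dist}(c(\cdot),K)$. The sum and chain rules give $\lambda\in K^\circ$ with $\lambda^Tc(z)=0$, $\|\lambda\|\le\kappa(\|v\|+e)$ and $\|v-\nabla c(z)\lambda\|\le e$. Letting $e\to0$ proves (i). Part (ii) follows from $\lambda^T(c(z')-c(z))\le0$ and Taylor's formula. □

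## 3 The sampling and penalty method

Let $f^k$ and $H^k$ be the averages of $f(\cdot,\omega_\ell)$ and $F(\cdot,\omega_\ell)$ over random or deterministic points $\omega_1,\dots,\omega_k$. We assume that they are $C^1$. With

$$\phi_\epsilon(a,b):=a+b-\sqrt{a^2+b^2+\epsilon^2},$$

the subproblem of Lin et al. (2008) is

$$\min_{z\in\mathcal X}\ \theta_k(z):=f^k(z)+\rho_k\sum_{i=1}^m\phi_{\epsilon_k}(y_i,H_i^k(z))^2,\tag{3.1}$$

where $\rho_k\ge1$ and $\epsilon_k>0$. We consider points $z^k\in\mathcal X$ for which there are $\alpha^k,\beta^k$ with

$$\|\nabla\theta_k(z^k)+\nabla g(z^k)\alpha^k+\nabla h(z^k)\beta^k\|\le\tau_k,\qquad 0\le\alpha^k\perp g(z^k).\tag{3.2}$$

Exact stationary points correspond to $\tau_k=0$. Sampling and inexactness enter the analysis only through

$$
\begin{aligned}
\eta_k&:=\|H^k(z^k)-H(z^k)\|+\|\nabla H^k(z^k)-\nabla H(z^k)\|,\\
\zeta_k&:=\tau_k+\|\nabla f^k(z^k)-\nabla f(z^k)\|.
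\end{aligned}
$$

We also put

$$t_k:=\rho_k^{-1}+\eta_k+\epsilon_k,\qquad\Delta_k:=\rho_k^{1/3}t_k+\rho_k\eta_k(\eta_k+\epsilon_k).\tag{3.3}$$

**Lemma 3.1** *Let $\epsilon>0$, $\phi=\phi_\epsilon(a,b)$ and $p=\nabla\phi_\epsilon(a,b)$. Then*

*(i) $p\in[0,2]^2$ and $|p_1a+p_2b-\phi|\le\epsilon$;*

*(ii) $|\min\{a,b\}|\le2(|\phi|+\epsilon)$ and $|\phi|\le4|\min\{a,b\}|+\epsilon$;*

*(iii) $p_1\le2(b^2+\epsilon^2)/a^2$ if $a>2|b|$, and symmetrically for $p_2$.*

*Proof* Let $r=\sqrt{a^2+b^2+\epsilon^2}$. Then $p=(1-a/r,\,1-b/r)$ and $p_1a+p_2b=\phi+\epsilon^2/r$, which gives (i). Part (ii) follows from $|\phi_\epsilon-\phi_0|\le\epsilon$ and the inequalities of Tseng (1996),

$$(2-\sqrt2)|\min\{a,b\}|\le|\phi_0(a,b)|\le(2+\sqrt2)|\min\{a,b\}|.$$

Part (iii) follows from $p_1=(b^2+\epsilon^2)/(r(r+a))$. □

## 4 Convergence analysis

The arguments in this section apply to each sample path separately. We fix an accumulation point $z^*$ of points satisfying (3.2) and relabel a subsequence converging to it. Along this subsequence we assume

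$$z^k\to z^*,\qquad\rho_k\to\infty,\qquad\epsilon_k,\ \eta_k,\ \zeta_k\to0.\tag{4.1}$$

We often omit the index $k$. Let $\phi_i$ and $p_i$ be the value and the gradient of $\phi_{\epsilon_k}$ at $(y_i^k,H_i^k(z^k))$, and set

$$R:=\Big(\sum_i\phi_i^2\Big)^{1/2},\quad\sigma:=R+t,\quad\lambda_i:=2\rho\phi_ip_i,\quad v:=\nabla g(z^k)\alpha^k+\nabla h(z^k)\beta^k.$$

Then $v$ is a regular normal to $\mathcal X$ at $z^k$, and (3.2) gives

$$\Big\|\nabla f(z^k)+v+\sum_i\nabla u_i(z^k)\lambda_i\Big\|\le\zeta+\eta\|\lambda\|.\tag{4.2}$$

Since $\rho\sigma\ge1$, Lemma 3.1 and (4.2) imply

$$\|\lambda\|\le6\rho R,\qquad\|v\|\le C\rho\sigma,\qquad|\min\{y_i^k,H_i(z^k)\}|\le2\sigma.\tag{4.3}$$

If $z^*\in\mathcal F$, then $\sigma\to0$ by Lemma 3.1(ii).

### 4.1 Limiting behavior of residuals

In ordinary nonlinear programming, a familiar way to use an error bound is to test the stationarity condition in the direction of a nearest feasible point. Here that point may lie on the wrong branch of $\mathcal F$, and an error bound for $\mathcal F$ is not enough (Example 7.3). We instead select a piece according to the signs of the residuals and a free threshold $T$.

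**Lemma 4.1** *Assume (4.1), $z^*\in\mathcal F$ and PEB. There are constants $C,T_0>0$ and a ball $B$ centered at $z^*$ with the following property. For all large $k$ and every $T\in[8\sigma,T_0]$, there are a piece with solution set $S$ and vectors $\mu_i\in K_i^\circ$ such that*

$$\operatorname{dist}(z^k,S)\le CT,\qquad\mu_{ij}=0\ \text{ whenever }|u_{ij}(z^k)|>T,\tag{4.4}$$

$$\Big\|\nabla f(z^k)+v+\sum_i\nabla u_i(z^k)\mu_i\Big\|\le E:=\zeta+C\rho\sigma\Big(\eta+\frac{\sigma^2}{T^2}\Big),\tag{4.5}$$

*and, whenever $z^k+d\in S\cap B$,*

$$\nabla f(z^k)^Td\ge2\rho R^2-C\rho\sigma\Big(t+\frac{\sigma^2}T+\|d\|^2\Big)-E\|d\|.\tag{4.6}$$

*Proof* Choose $B$ so that the error bounds and Lemma 2.2 hold on $B$ for $\mathcal X$ and for all pieces. Choose $T_0>0$ smaller than every positive number among the $u_{ij}(z^*)$.

Call $i$ *large* if a component $a$ of $u_i(z^k)$ exceeds $T$. By (4.3), the other component then lies in $[-2\sigma,2\sigma]$. For large $k$, every index that is not biactive is large, and its large component is the one that is positive at $z^*$.

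For a large index, the sampled large component is at least $7a/8>7\sigma$, and the sampled other component has modulus at most $3\sigma$. By Lemma 3.1(iii), the entry of $p_i$ belonging to the large component is at most $C\sigma^2/a^2$. Let $\mu_i$ be $\lambda_i$ with this entry replaced by zero. For the remaining indices let $\mu_i=\lambda_i$. The second part of (4.4) then holds, and

$$\|\lambda-\mu\|\le C\rho R\frac{\sigma^2}{T^2},\qquad|(\lambda_i-\mu_i)^Tu_i(z^k)|\le C\rho R\frac{\sigma^2}T.\tag{4.7}$$

The first estimate, together with (4.2) and (4.3), proves (4.5). Lemma 3.1(i) gives $|p_i^Tu_i(z^k)-\phi_i|\le\epsilon+2\eta$. Combining this with the second estimate, we obtain

$$\sum_i\mu_i^Tu_i(z^k)\ge2\rho R^2-C\rho\sigma\Big(t+\frac{\sigma^2}T\Big).\tag{4.8}$$

For biactive $i$, choose $K_i$ as follows.

- If $\phi_i\le0$, take $\mathbb R^2_+$.
- If $\phi_i>0$ and $i$ is not large, take $\mathbb R^2_-$.
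- If $\phi_i>0$ and $i$ is large, take the half-plane in which the large component is free and the other is nonpositive.

For every $i$, biactive or not, we now have $\mu_i\in K_i^\circ$ and $\operatorname{dist}(u_i(z^k),K_i)\le2T$. Since $z^k\in\mathcal X$, PEB gives the first part of (4.4).

Finally, let $z^k+d\in S\cap B$. Then $\mu_i^Tu_i(z^k+d)\le0$, so Taylor's formula and (4.3) yield

$$-\Big(\sum_i\nabla u_i(z^k)\mu_i\Big)^Td\ge\sum_i\mu_i^Tu_i(z^k)-C\rho\sigma\|d\|^2.$$

Lemma 2.2(ii), applied to $\mathcal X$, gives $-v^Td\ge-C\rho\sigma\|d\|^2$. These two inequalities, (4.5) and (4.8) prove (4.6). □

**Theorem 4.1** *Assume (4.1), $z^*\in\mathcal F$ and PEB. Then*

$$R_k=O(t_k),\qquad\max_i|\min\{y_i^k,H_i(z^k)\}|=O(t_k),\qquad\|\lambda^k\|=O\big(1+\rho_k(\eta_k+\epsilon_k)\big).$$

*Proof* Fix $L\ge8$ and apply Lemma 4.1 with $T=L\sigma$. Let $z^k+d$ be a point of $S$ nearest to $z^k$. Then $\|d\|\le CL\sigma$, and this point lies in $B$ for large $k$. Divide (4.6) by $\rho\sigma^2$. Since $1/\rho\le t$, $\eta\le\sigma$, and $\|\nabla f(z^k)\|+\zeta$ is bounded, we get

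$$\frac{2R^2}{\sigma^2}\le C\Big(\frac{Lt}\sigma+\frac1L+L^2\sigma\Big)$$

for all large $k$, with $C$ independent of $L$.

Suppose that $t/\sigma\to0$ along a subsequence. Then $R/\sigma\to1$ there, and we obtain $2\le C/L$. This is false for large $L$. Hence $\sigma=O(t)$, and (4.3) gives the remaining assertions. □

### 4.2 Limiting behavior of stationary points

**Theorem 4.2** *Assume (4.1) and $z^*\in\mathcal F$. Then $z^*$ is a C-stationary point of (1.1) in each of the following cases:*

*(a) PEB holds at $z^*$ and $\rho_k(\eta_k+\epsilon_k)^{3/2}\to0$;*

*(b) CD holds at $z^*$, as it does whenever $g,h,H$ are affine, and $\rho_k(\eta_k^2+\eta_k\epsilon_k+\epsilon_k^3)\to0$;*

*(c) there is no abnormal multiplier at $z^*$.*

*If, in addition, no index is biactive, then $z^*$ is B-stationary.*

*Proof* PEB holds in all three cases, so $\sigma=O(t)$ by Theorem 4.1.

(a) The coupling gives $\rho t^{3/2}\to0$. Apply Lemma 4.1 with $T=t^{3/4}$, and pass to a subsequence on which the piece is fixed. Put $\ell:=t^{1/2}$. Then $E\le\zeta+C\rho t^{3/2}\to0$ and $\operatorname{dist}(z^k,S)=o(\ell)$. By (4.6),

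$$\nabla f(z^k)^Td\ge-C\rho t^2-E\ell=-o(\ell)$$

uniformly over all $d$ with $z^k+d\in S$ and $\|d\|\le\ell$.

Fix $e\in(0,1)$, and let $\tilde z^k$ minimize

$$\psi_k(z):=\nabla f(z^k)^T(z-z^k)+\frac e\ell\|z-z^k\|^2$$

over $\{z\in S:\|z-z^k\|\le\ell\}$. At points of $S$ with $\|z-z^k\|=\ell$ we have $\psi_k\ge e\ell-o(\ell)$. At a point of $S$ nearest to $z^k$ we have $\psi_k=o(\ell)$. Therefore $\|\tilde z^k-z^k\|<\ell$ for large $k$, and $-\nabla\psi_k(\tilde z^k)$ is a regular normal to $S$ at $\tilde z^k$.

This vector differs from $-\nabla f(z^k)$ by at most $2e$. By Lemma 2.2(i), it is represented by multipliers of the piece that are bounded independently of $k$ and $e$. Let $k\to\infty$ and then $e\to0$, passing to convergent subsequences of the multipliers. We obtain (2.1) with $\alpha\ge0$, $\alpha^Tg(z^*)=0$ and $\mu_i\in K_i^\circ$. Hence $z^*\in\mathcal C$.

(b) Under (4.1), the coupling is equivalent to $\Delta\to0$. Thus $T=\rho^{1/3}t$ is admissible in Lemma 4.1 for large $k$. Since $\rho t\eta=\eta+\rho\eta(\eta+\epsilon)\le\Delta$ and $\rho t^3/T^2=T$, this choice gives

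$$T\le\Delta,\qquad E\le\zeta+C\Delta\to0.\tag{4.9}$$

For large $k$, the vector $(\alpha^k,\beta^k,\mu^k)$ satisfies (2.2).

By Carathéodory's lemma, we can rewrite $v+\sum_i\nabla u_i(z^k)\mu_i$ as a combination of linearly independent gradients, with each coefficient keeping its sign or becoming zero. This preserves (2.2). Pass to a subsequence on which the family of gradients is fixed.

If the new coefficients were unbounded, normalizing them in (4.5) would give an abnormal multiplier supported in this family. By CD, the family would be linearly dependent at $z^k$ for large $k$, a contradiction. So the coefficients are bounded, and any accumulation point of them satisfies (2.1)–(2.2).

(c) Divide (4.2) by $1+\|(\alpha^k,\beta^k,\lambda^k)\|$ and pass to a convergent subsequence of the coefficients. We obtain a nonzero vector $(\nu,\alpha,\beta,\mu)$ with $\nu\ge0$ that satisfies (2.1) with $\nu\nabla f(z^*)$ in place of $\nabla f(z^*)$.

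We have $\lambda_{i1}\lambda_{i2}\ge0$. If $u_{ij}(z^*)>0$, then $p_{ij}\to0$ while the other entry of $p_i$ has a positive limit, so $\mu_{ij}=0$. Thus (2.2) holds. Since there is no abnormal multiplier, $\nu>0$, and we may divide by it.

Without biactive indices, C- and B-stationarity coincide. □

Feasibility of the limit can often be read off from the model. The proof of the next result is the argument of Facchinei and Soares (1997).

**Proposition 4.1** *Assume (4.1). If $g$ and $h$ depend only on $x$ and $\nabla_yH(z^*)$ is a $P_0$-matrix, then $z^*\in\mathcal F$.*

*Proof* Pass to a subsequence with $p_i\to p_i^*$. Put $\Phi_i:=\phi_0(u_i(z^*))$ and $w_i:=p_{i2}^*\Phi_i$. Dividing the $y$-block of (4.2) by $2\rho$ and taking limits gives

$$(\nabla_yH(z^*)w)_i=-p_{i1}^*\Phi_i.$$

If $\Phi_i\ne0$, both entries of $p_i^*$ are positive. Thus $\Phi\neq0$ would imply that $w\ne0$ and that $w_i(\nabla_yH(z^*)w)_i<0$ whenever $w_i\ne0$. This contradicts the $P_0$ property. □

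*Remark 4.1* Under the hypotheses of Theorem 4.2 of Lin et al. (2008), the uniform law of large numbers gives (4.1) almost surely, and their bound on $\theta_k(z^k)$ gives $z^*\in\mathcal F$. Their parameter conditions imply $\rho_k\epsilon_k=O(1)$ and $\rho_k\eta_k^2\to0$, and hence the coupling in (b). Their theorem therefore remains true with CD in place of the MPEC-LICQ. If $g$ and $h$ are affine, the MPEC-LICQ can simply be deleted.

### 4.3 Rate of convergence

**Theorem 4.3** *Let $g,h,H$ be affine. Assume (4.1), $z^*\in\mathcal F$ and $\Delta_k\to0$. If $f$ is quadratic, not necessarily convex, then*

$$\operatorname{dist}(z^k,\mathcal C)=O(\zeta_k+\Delta_k)=O\Big(\zeta_k+\rho_k^{-2/3}+\rho_k^{1/3}(\eta_k+\epsilon_k)+\rho_k\eta_k(\eta_k+\epsilon_k)\Big).\tag{4.10}$$

*If instead $f$ is $C^2$ and $\nabla^2f(z^*)$ is positive definite, the same bound holds for $\|z^k-z^*\|$.*

*Proof* Let $f$ be quadratic. Define a map $\Gamma(z,\alpha,\beta,\mu)$ whose components are the left-hand side of (2.1) evaluated at $z$, the vectors $\min\{-g(z),\alpha\}$ and $h(z)$, and the numbers

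$$\min\{y_i,H_i(z)\},\qquad\min\{|u_{ij}(z)|,|\mu_{ij}|\},$$

$$\min\big\{\max\{\mu_{i1},\mu_{i2},0\},\ \max\{-\mu_{i1},-\mu_{i2},0\}\big\}.$$

This map is piecewise affine, and $\mathcal C$ is the projection of $\Gamma^{-1}(0)$ onto the $z$-space. By Theorem 4.2(b), $\mathcal C$ contains $z^*$.

Polyhedral multifunctions are upper Lipschitz (Robinson 1981). Hence there are $C,e_0>0$ such that

$$\operatorname{dist}(w,\Gamma^{-1}(0))\le C\|\Gamma(w)\|\quad\text{whenever }\|\Gamma(w)\|\le e_0.$$

No bound on $w$ is required. Take $w=(z^k,\alpha^k,\beta^k,\mu^k)$, where $\mu^k$ comes from Lemma 4.1 with $T=\rho^{1/3}t$. By (4.3)–(4.5),

$$\|\Gamma(w)\|\le C(E+T).\tag{4.11}$$

Now (4.9) proves (4.10).

In the second case, replace $f$ in the definition of $\Gamma$ by its second-order Taylor polynomial $q$ at $z^*$. This adds $o(\|z^k-z^*\|)$ to (4.11). Each C-stationary point for $q$ is the unique minimizer of $q$ on the affine set defined by its active constraints. So there are finitely many such points, and $z^*$ is the one nearest to $z^k$ for large $k$. Absorbing the additional term finishes the proof. □

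The fractional powers in (4.10) come from the term $b^2$ in Lemma 3.1(iii). They disappear for the Chen–Harker–Kanzow–Smale function (see Chen and Harker 1993)

$$\tilde\phi_\epsilon(a,b):=a+b-\sqrt{(a-b)^2+\epsilon^2}.$$

**Theorem 4.4** *Theorems 4.1–4.3 remain valid when $\tilde\phi_\epsilon$ replaces $\phi_\epsilon$ in (3.1). If also $\epsilon_k\le\rho_k^{-3/2}$, the bounds of Theorem 4.3 improve to*

$$O(\zeta_k+\rho_k^{-1}+\rho_k\eta_k^2).$$

*Proof* With $r=\sqrt{(a-b)^2+\epsilon^2}$, the gradient of $\tilde\phi_\epsilon$ is $p=(1-(a-b)/r,\ 1+(a-b)/r)$, and $p_1a+p_2b=\tilde\phi_\epsilon+\epsilon^2/r$. Also $|\tilde\phi_\epsilon-2\min\{a,b\}|\le\epsilon$. If $a>2|b|$, then

$$p_1=\frac{\epsilon^2}{r(r+a-b)}\le\frac{2\epsilon^2}{a^2},\qquad p_2=2-p_1.$$

So Lemma 3.1 holds, and the proofs of Lemma 4.1 and Theorems 4.1–4.3 apply unchanged. Moreover, $\sigma^2/T^2$ can be replaced by $\epsilon^2/T^2$ in (4.7) and (4.5).

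Take $T=8\sigma$. Since $1/\rho\le\sigma=O(t)$ and $\rho^2\epsilon^2\le1/\rho$,

$$E+T\le\zeta+C(\rho t\eta+\rho^2\epsilon^2+t)\le\zeta+C(\rho^{-1}+\eta+\rho\eta^2).$$

Finally, $\eta\le\rho^{-1}+\rho\eta^2$, and (4.11) gives the result. □

## 5 Choice of parameters

Let the samples be independent and identically distributed, and choose $\rho_k\to\infty$ and $\epsilon_k\le1/\rho_k$. Suppose that, almost surely, $H^k-H$ and its Jacobian are $O(b_k)$ uniformly on bounded sets, for a known sequence $b_k\to0$. The couplings in Theorem 4.2(a) and (b) then follow, respectively, from

$$\rho_kb_k^{3/2}\to0\qquad\text{and}\qquad\rho_kb_k^2\to0.\tag{5.1}$$

Neither rule requires knowledge of an expectation.

If $F$ is affine in $z$ with square-integrable coefficients, the law of the iterated logarithm (Hartman and Wintner 1941) gives $b_k=(\log\log k/k)^{1/2}$. For nonlinear $F$, suppose that $F(\cdot,\omega)$ and its Jacobian are bounded and Lipschitz on bounded sets, uniformly in $\omega$. Hoeffding's inequality on a grid of mesh $1/k$ and the Borel–Cantelli lemma then give $b_k=(\log k/k)^{1/2}$. In both situations, $\rho_k=k^\gamma$ satisfies the first rule for $0<\gamma<3/4$ and the second for $0<\gamma<1$.

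**Corollary 5.1** *Let $g,h,F(\cdot,\omega)$ be affine and $f(\cdot,\omega)$ be quadratic, with square-integrable coefficients. For $k\ge3$, put $b_k=(\log\log k/k)^{1/2}$ and choose $\rho_k=1/b_k$, $\epsilon_k\le\rho_k^{-3/2}$ and $\tau_k=O(b_k)$. With probability one, along every subsequence converging to a feasible point,*

$$\operatorname{dist}(z^k,\mathcal C)=O(b_k^{2/3})\ \text{ for }\phi_\epsilon,\qquad\operatorname{dist}(z^k,\mathcal C)=O(b_k)\ \text{ for }\tilde\phi_\epsilon.$$

*Proof* Almost surely, all sample means of the coefficients have error $O(b_k)$. Thus $\eta_k+\zeta_k=O(b_k)$ along every bounded subsequence. Apply Theorems 4.3 and 4.4. □

## 6 Quasi-Monte Carlo sampling

Let $\omega$ be uniform on $[0,1]^s$, and let $\omega_1,\omega_2,\dots$ be a Halton sequence. The Koksma–Hlawka inequality bounds the integration error by $C(\log k)^s/k$ times the Hardy–Krause variation of the integrand (Niederreiter 1992).

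Suppose that the components of $F(z,\cdot)$, $\nabla_zF(z,\cdot)$ and $\nabla_zf(z,\cdot)$ are bounded and have bounded variation, uniformly for $z$ in bounded sets. Then Sect. 5 applies deterministically with $b_k=(\log k)^s/k$. The two rules in (5.1) allow $\rho_k=k^\gamma$ for $0<\gamma<3/2$ and $0<\gamma<2$, respectively. For the problems in Corollary 5.1, the same parameter choices with this $b_k$, for large $k$, give the rates

$$O\big(k^{-2/3}(\log k)^{2s/3}\big)\ \text{ for }\phi_\epsilon,\qquad O\big(k^{-1}(\log k)^s\big)\ \text{ for }\tilde\phi_\epsilon.$$

## 7 An application and examples

Consider the Stackelberg–Nash–Cournot model of Lin et al. (2008, Sect. 7), with affine costs and an affine inverse demand whose expected slope is $-\bar b\le0$. The objective is quadratic, the upper-level constraints are bounds on $x$, and $\nabla_yH=\bar b(I+\mathbf e\mathbf e^T)$ is positive semidefinite, where $\mathbf e=(1,\dots,1)^T$. The MPEC-LICQ fails whenever two followers $i,j$ are biactive, because $\nabla H_i-\nabla H_j=\bar b(\nabla y_i-\nabla y_j)$. Nevertheless, Proposition 4.1 applies. Under the moment and parameter conditions of Corollary 5.1, every accumulation point of the original method is almost surely C-stationary, with the stated rate.

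We now show that the results are sharp. The examples use $\phi_\epsilon$ and exact stationary points. The variable $\omega$ is uniform on $[-1,1]$, and $\xi=\xi_k$ is its sample mean.

*Example 7.1* Consider

$$\min\ \tfrac12y_1^2-x_1+\tfrac12x_2^2\quad\text{s.t.}\quad y_2=x_1,\quad y_3=0,\quad0\le y\perp\mathbb E[F]\ge0,$$

where $F=(\omega-x_1,\ x_1,\ \omega(1+x_2))$. The feasible set is $\{x_1=y_2=y_3=0,\ y_1\ge0\}$, and $\mathcal C=\{0\}$. The function $\theta_k$ is coercive on $\mathcal X$, so stationary points exist.

**Proposition 7.1** *There are constants $c,C>0$ such that, in Example 7.1, whenever $\xi_k\le0$, $\rho_k\ge1$ and $\epsilon_k>0$, every stationary point of (3.1) satisfies*

$$c\min\{1,\Delta_k\}\le\|z^k\|\le C\Delta_k,\qquad\|z^k\|\ge c|\xi_k|^{2/3},$$

$$\operatorname{dist}(z^k,\mathcal F)\le C(\rho_k^{-1}+|\xi_k|+\epsilon_k).$$

*Proof* After eliminating $y_2$ and $y_3$, stationarity reads

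$$y_1=-2\rho\phi_1p_{11},\qquad A\phi_2-p_{12}\phi_1=\frac1{2\rho},\qquad x_2=-2\rho\phi_3p_{32}\xi,\tag{7.1}$$

where $A:=p_{21}+p_{22}\in[1/2,4]$ and $\phi_2=2x_1-\sqrt{2x_1^2+\epsilon^2}$. Since $\phi_\epsilon(a,b)\ge0$ implies $a>0$, the first equation forces $\phi_1<0$ and $y_1>0$. Put

$$P:=-\phi_1,\quad b:=\xi-x_1,\quad w:=\sqrt{b^2+\epsilon^2},\quad\bar t:=\rho^{-1}+|\xi|+\epsilon.$$

Then $P=\sqrt{y_1^2+w^2}-y_1-b$, so $-b\le P\le w-b\le2w$. The formula for $p_1$ in the proof of Lemma 3.1 and the first equation of (7.1) give

$$\frac{\rho Pw^2}{y_1^2+w^2}\le y_1\le\frac{\rho Pw^2}{y_1^2}.\tag{7.2}$$

*Lower bounds.* The second equation of (7.1) and $x_1\le P-|\xi|$ yield

$$\frac1{8\rho}-4P\le\phi_2\le2x_1-\epsilon\le2P-2|\xi|-\epsilon.$$

Hence $P\ge\bar t/48$. If $y_1\le w$, then (7.2) gives $y_1\ge\rho P/2$. Otherwise it gives $y_1^3\ge\rho Pw^2/2\ge\rho P^3/8$. In both cases,

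$$y_1\ge\rho^{1/3}\bar t/96\ge|\xi|^{2/3}/96.$$

If $|x_2|>1/2$, then $\|z^k\|>1/2$. Otherwise $\eta\le3|\xi|$, $-\phi_3\ge|\xi|/2+\epsilon$ and $p_{32}\ge1$. The third equation of (7.1) then gives $|x_2|\ge\rho|\xi|(|\xi|+\epsilon)$. This proves the lower bounds.

*Upper bounds.* The second equation of (7.1) gives $\phi_2\le1/\rho$, so $x_1\le2(\rho^{-1}+\epsilon)$. Thus $b\ge-2\bar t$ and $P\le|b|-b+\epsilon\le5\bar t$. The same equation now gives $|\phi_2|\le C\bar t$, and hence $|x_1|+w\le C\bar t$. This proves the bound on $\operatorname{dist}(z^k,\mathcal F)$. By (7.2), $y_1\le C\rho^{1/3}\bar t$.

Finally, $\phi_3<0$ implies $x_2\le0$, so $\xi(1+x_2)\ge\xi$ and $-\phi_3\le2|\xi|+\epsilon$. Therefore $|x_2|\le4\rho|\xi|(2|\xi|+\epsilon)$. Since $\eta\ge|\xi|$, we obtain $\|z^k\|\le C\Delta$. □

Thus $\Delta_k$ is the exact worst-case order in Theorem 4.3. Suppose that $\rho_k\to\infty$ and $\epsilon_k,\xi_k\to0$ along indices with $\xi_k\le0$, while $\Delta_k$ stays between two positive constants. Then the iterates have a feasible accumulation point outside $\mathcal C$, so the coupling in Theorem 4.2(b) is sharp.

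For Monte Carlo sampling, $\liminf_k\xi_k(k/\log\log k)^{1/2}=-\sqrt{2/3}$ almost surely. Consequently, for every choice of the parameters, including choices that depend on the sample,

$$\limsup_{k\to\infty}\Big(\frac k{\log\log k}\Big)^{1/3}\operatorname{dist}(z^k,\mathcal C)>0\quad\text{almost surely}.$$

*Example 7.2* For $c>0$, consider

$$\min\ cx_1\quad\text{s.t.}\quad x_2\ge0,\quad y=0,\quad0\le y\perp\mathbb E[x_1^2-x_2+\omega]\ge0.$$

Each piece at the origin requires $y=0$ and restricts $x_2$ to one of the nonempty intervals $[0,x_1^2]$, $[x_1^2,\infty)$ or $[0,\infty)$. Correcting only $x_2$ and $y$ shows that PEB holds. The origin is not C-stationary, because all constraint gradients there have zero $x_1$-component.

Let $\xi\le0$, so that $\eta=-\xi$. Put $b=x_1^2+\xi$ and $r=\sqrt{b^2+\epsilon^2}$. The multiplier of $x_2\ge0$ is $2\rho(r-b)^2/r\ge0$, so $(x_1,0,0)$ is stationary for (3.1) exactly when

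$$4\rho x_1(r-b)^2/r=c.$$

The left-hand side vanishes at $x_1=0$. At $x_1=\sqrt{(\eta+\epsilon)/2}$ we have $r-b\ge(\eta+\epsilon)/2$ and $r\le3(\eta+\epsilon)/2$, so it is at least $\rho(\eta+\epsilon)^{3/2}/3$.

Hence, if $\eta_k,\epsilon_k\to0$ and $\rho_k(\eta_k+\epsilon_k)^{3/2}\ge3c$ along indices with $\xi_k\le0$, there are stationary points converging to the origin. Since $c$ is arbitrary, the coupling in Theorem 4.2(a) is sharp.

The feasible points $(1/k,0,0)$ satisfy (2.1) with $\alpha=ck/2$, $\beta=0$ and $\mu=(0,-ck/2)$. Thus the origin is approximately C-stationary in the sense of Andreani et al. (2019), and their sequential regularity condition for C-stationarity fails there. Theorem 4.2(a) still excludes the origin as a limit when its coupling holds.

*Example 7.3* Consider the deterministic problem

$$\min\ -x\quad\text{s.t.}\quad0\le y\perp x^2-y\ge0.$$

It satisfies $\operatorname{dist}(z,\mathcal F)\le|\min\{y,x^2-y\}|$, and every piece at the origin except the one with $K_1=\mathbb R^2_-$ has an error bound. Let $\rho_k\to\infty$ and $\epsilon_k\to0$. On the curve $y=x^2/2$ we have $\partial_y\theta_k=0$ by symmetry. On this curve, $\partial_x\theta_k=-1$ at $x=0$, while $\partial_x\theta_k\to\infty$ at each fixed $x>0$. So there are stationary points converging to the origin, which is not C-stationary. An error bound for $\mathcal F$ therefore cannot replace PEB.

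## 8 Conclusion

Feasible accumulation points of the method of Lin et al. (2008) are C-stationary under piecewise error bounds, and with no constraint qualification when the constraints are affine, provided the parameters obey the couplings of Theorem 4.2. Both couplings are sharp. For affine constraints and a quadratic objective, the best worst-case Monte Carlo exponent is $1/3$ with the Fischer–Burmeister function, while the Chen–Harker–Kanzow–Smale function attains $1/2$. Our results concern first-order stationary points of the subproblems, and we make no claim of B-stationarity at limits with biactive indices.
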